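# MNL-Bandit with recurring seasons: the price of polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-stationary MNL-Bandit problem when the attraction parameters keep returning to $M$ unknown vectors. With $N$ items, capacity $K\le N/4$ and $L$ seasons in $T$ rounds, Foussoul, Goyal and Gupta showed that the optimal regret without recurrence is $\tilde\Theta(\sqrt{NLT})$. They asked whether seasonal structure can be exploited. We determine how far their bound can be improved when there are many vectors, seasons are long and recur often, and the no-purchase probability is bounded below. The minimax regret drops to $\tilde\Theta(\sqrt{(N/K)LT})$. However, under the bipartite planted clique conjecture, the best regret achievable in polynomial time is $\tilde\Theta(\sqrt{\chi LT})$, where
$$\chi=\min\{K+N/K,\ N/\sqrt K\}.$$
A computational gap therefore opens at $K=\sqrt N$, the polynomial-time rate is not monotone in $K$, and efficient algorithms gain at most a factor $\tilde O(N^{1/4})$ from recurrence.

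## 1 Introduction

In the MNL-Bandit problem, a seller has $N$ items with known payoffs and shows at most $K$ of them to each of $T$ successive customers. Customers choose according to a multinomial logit (MNL) model with unknown attraction parameters. When the parameters are constant and $K\le N/4$, the optimal regret is $\tilde\Theta(\sqrt{NT})$ (Agrawal et al., 2019; Chen and Wang, 2017).

Foussoul, Goyal and Gupta (2023) let the parameters change. If the horizon consists of $L$ stationary intervals, which we call *seasons*, they obtain dynamic regret $\tilde O(\sqrt{NLT})$ and a matching lower bound. In effect, each season costs as much as learning all $N$ parameters afresh.

Their lower bound uses a new parameter vector in every season. Retail demand is more repetitive, since weather, holidays and promotions bring back conditions seen before. They close by asking whether seasonal patterns allow better algorithms. We study the most basic such pattern: there are only $M$ distinct vectors, all unknown, and they return in an unknown order at unknown times.

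The lower bounds of Foussoul et al. are stated for polynomial-time algorithms, although their proofs do not use the running time. We show that once seasons recur, this restriction changes the answer.

### 1.1 Our contributions

Write the optimal regret as $\sqrt{c\,LT}$, and call $c$ the price of a season. In the regime (R) of Section 2, we determine $c$ up to logarithmic factors.

| Capacity | No recurrence (Foussoul et al.) | Recurrence, any algorithm | Recurrence, polynomial time |
|---|---|---|---|
| $2\le K\le N^{1/2}$ | $N$ | $N/K$ | $N/K$ |
| $N^{1/2}\le K\le N^{2/3}$ | $N$ | $N/K$ | $K$ |
| $N^{2/3}\le K\le N/4$ | $N$ | $N/K$ | $N/\sqrt K$ |

The last column is $\Theta(\chi)$. Our main result is the lower bound in its last two rows (Theorem 4), which assumes the bipartite planted clique conjecture. All other results are unconditional. The hard instances have unit payoffs, so the offline problem is solved by sorting and the hardness comes entirely from learning.

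**Challenges and key technical contributions.** A bandit algorithm chooses which items to observe. A reduction must answer all its adaptive requests while revealing little more than $K$ slots can reveal. We achieve this by hashing the $N$ items secretly onto about $K$ columns of the planted clique matrix. The algorithm can exhaust a column only by learning something about the hash, and that is itself evidence of a planted clique.

A second difficulty is that the matrix supplies only one of the $M$ vectors, which the algorithm could afford to ignore. We therefore mix it with synthetic vectors so that they are all exchangeable.

**Matching upper bounds.** We give an epoch-based exponential-weights method that pays $N/K$ per season. To obtain polynomial time, we run it on a short list of assortments, built by pooling seasons that pass a two-sample test. The quantity $\chi$ is the sample cost of that test.

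### 1.2 Other related literature

The algorithm of Foussoul et al. uses the restart scheme of Wei and Luo (2021), which discards its data after detecting a change. For fully adversarial MNL parameters, see Han et al. (2021).

Exploiting recurrence goes back to Bousquet and Warmuth (2002) for experts. Zheng et al. (2019) and Azizi et al. (2022) treat multi-armed bandits with few distinct good arms. Like Azizi et al., we devote occasional whole blocks to exploration. These works involve neither a capacity nor choice feedback, and we know of no earlier bound below $\sqrt{NLT}$ for our model.

The closest hardness result is that of Even et al. (2024). They prove a low-degree lower bound for clustering Gaussian mixtures, with a square-root-of-dimension threshold that corresponds to our case $K=\Theta(N)$. Their data are not chosen adaptively, and the dependence on $K$ has no counterpart there.

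Awasthi et al. (2015) derived regret lower bounds from planted clique by thresholding a learner's payoff, as we do. Our reduction also borrows subsampling (Berthet and Rigollet, 2013), Gaussianization (Ma and Wu, 2015), and Gaussian rotation and cloning (Brennan et al., 2018). Our algorithms build on EXP4 (Auer et al., 2002), the statistic of Chan et al. (2014), and Levin's multi-scale sampling (see Goldreich, 2014).

## 2 Problem formulation

Item $j\in[N]$ has a known payoff $r_j\in[0,1]$. An assortment is a set of at most $K$ items. Write
$$\omega[S]=\sum_{j\in S}\omega_j,\qquad \|x\|_{(K)}=\max_{|S|\le K}\sum_{j\in S}|x_j|.$$
Under parameters $\omega$, a customer offered $S$ buys $j\in S$ with probability $p^\omega(j,S)=\omega_j/(1+\omega[S])$. She buys nothing with probability $p^\omega(0,S)=1/(1+\omega[S])$. The expected payoff is $R(S,\omega)=\sum_{j\in S}r_jp^\omega(j,S)$.

The sequence $\omega(1),\dots,\omega(T)$ is fixed in advance. If $r(t)$ is the payoff collected in round $t$, the regret is
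$$\mathrm{Reg}=\sum_{t=1}^T\max_{|S|\le K}R(S,\omega(t))-\mathbb E\sum_{t=1}^T r(t).$$

Call $\omega$ *admissible* if $\omega\in[0,1]^N$ and $\|\omega\|_{(K)}\le2$. The second condition says that the no-purchase probability is at least $1/3$. Foussoul et al. do not impose it, but their hard instances satisfy it.

**Definition 1.** Let $T=L\ell$ and $M\le L$. An instance is *seasonal* if all $\omega(t)$ are admissible, they take at most $M$ distinct values, and every season lasts at least $\ell$ rounds.

A seasonal instance has at most $L$ seasons. The algorithm knows $N,K,M,L,\ell$ and the payoffs. Polynomial time means polynomial in $N$ and $T$. Lower bounds for seasonal instances also hold in the larger model of Foussoul et al.

Each theorem below has its own range of validity. They match when $2\le K\le N/4$ and
$$\ell\ge N^2,\qquad \sqrt L\,\log N\le M\le \frac{L}{N^3\ell},\qquad T\le N^{O(1)}.\tag{R}$$
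An example is $\ell=N^2$, $M=N^7$, $L=N^{12}$.

## 3 Algorithm

**Tracking forecasts.** A *forecast* is a triple $(C,W,\vartheta)$, where $C$ is an assortment and $W\in[1,3]$ and $\vartheta\in[0,1]$ are multiples of $1/T$. It is *correct* for $\omega$ if $W$ and $\vartheta$ are within $1/T$ of $1+\omega[C]$ and $R(C,\omega)$, respectively. An *expert* supplies one forecast per round.

> **Algorithm 1.** The input is a family $\Pi$ of experts and a number $D\ge\max\{1,\log|\Pi|\}$. Put $\gamma=\min\{1,\sqrt{ND/(KT)}\}$ and $\eta=\gamma K/(32N)$. Start with the uniform distribution $q$ on $\Pi$, and repeat the following epoch.
>
> 1. Let $(C_\pi,W_\pi,\vartheta_\pi)$ be the current forecast of $\pi$. Put
> $$\bar\vartheta=\sum_\pi q_\pi\vartheta_\pi,\qquad \bar W=\Big(\sum_\pi q_\pi/W_\pi\Big)^{-1},\qquad q'_\pi=q_\pi\bar W/W_\pi .$$
> 2. With probability $1-\gamma$, let $S=C_\pi$ for $\pi\sim q'$. Otherwise let $S$ be a uniform $K$-set. Write $x_j=\mathbb P(j\in S)$.
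> 3. Offer $S$ until a customer buys nothing. Let $n_j$ count the purchases of $j$, and let $\tau=1+\sum_jn_j$.
> 4. Multiply each $q_\pi$ by $e^{\eta G_\pi}$ and normalize, where
> $$G_\pi=(\tau-\bar W)(\vartheta_\pi-\bar\vartheta)+\frac{\bar W}{W_\pi}\Big(\sum_{j\in C_\pi}\frac{n_j}{x_j}(r_j-\bar\vartheta)-\bar\vartheta\Big).$$

**Fingerprints.** Let $\Lambda=\lceil c_0\log(NT)\rceil$ for a large absolute constant $c_0$. For the efficient algorithm we may assume $\ell\ge\Lambda^5N$, since otherwise Theorem 2 below is trivial.

A *reading* of $S$ with effort $n$ offers $S$ for a Poisson$(n)$ number of rounds. It records the count $X_j$ of each outcome $j\in S\cup\{0\}$. Consider two series of readings, $X^0,\dots,X^\Lambda$ and $\tilde X^0,\dots,\tilde X^\Lambda$, and put $w_j=X^0_j/n+1/K$. The second series *agrees* with the first if
$$|X_j^0-\tilde X_j^0|\le3\sqrt{\Lambda nw_j}\quad\text{for all }j,\tag{1}$$
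$$\operatorname*{median}_{1\le i\le\Lambda}\ \sum_j\frac{(X_j^i-\tilde X_j^i)^2-X_j^i-\tilde X_j^i}{n^2w_j}\le\frac{20\sqrt K}{n}.\tag{2}$$

Let $u$ be the largest power of two not exceeding $\ell/(64\Lambda^2)$. The *levels* are the powers of two in $[\Lambda^2K,u]$. There is at least one level, and there are at most $\Lambda$. For each level $n$, draw $u/n$ independent uniform $K$-sets. This *design* is drawn once.

A *fingerprint* takes $\Lambda+1$ readings of each set in the design, with effort equal to the set's level. It is cut off if it needs more than $\lceil\ell/8\rceil$ rounds. One fingerprint *matches* another if all corresponding series agree.

> **Algorithm 2.** Cut time into blocks of $\lfloor\ell/2\rfloor$ rounds. Make each full block a *probe* independently with probability $\rho=\min\{1,\sqrt{N^3M/L}\}$. Keep an assortment $C_I$, initially empty, for each block $I$. Put $C_0=\emptyset$.
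>
> 1. A probe uses three consecutive windows of $\lceil\ell/8\rceil$ rounds. Take a fingerprint in the first and in the third. In the second, offer each singleton $\{j\}$ for $\lfloor\ell/(8N)\rfloor$ rounds and record its purchase frequency. Offer nothing in unused rounds.
> 2. A later probe is a *neighbor* of probe $I$ if both its fingerprints match the first fingerprint of $I$. When $I$ first has $N^3$ neighbors, average their frequencies and clip the averages to $[0,1/2]$, obtaining $f_j$. Permanently set $C_I$ to an optimal assortment for $\hat\omega_j=f_j/(1-f_j)$.
> 3. Run Algorithm 1 on the remaining rounds, suspending it during probes. Its experts are all sequences of triples $(I,W,\vartheta)$ with at most $L$ constant pieces, where $I$ is a block or $0$. A triple stands for the forecast $(C_I,W,\vartheta)$, with the current value of $C_I$.

**Regret bounds.**

**Theorem 1.** *With a suitable family $\Pi$ of exponential size, Algorithm 1 satisfies*
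$$\mathrm{Reg}=O\Big(\sqrt{T\,(MN+LN/K)\log(NT)}\Big)$$
*on every seasonal instance. The same holds for seasons of arbitrary lengths, provided there are at most $L$ of them.*

**Theorem 2.** *Algorithm 2 runs in polynomial time, and on every seasonal instance it satisfies*
$$\mathrm{Reg}=\tilde O\Big(\sqrt{\chi LT}+NL+T\sqrt{N^3M/L}\Big).$$

Under (R), these bounds are $\tilde O(\sqrt{(N/K)LT})$ and $\tilde O(\sqrt{\chi LT})$.

**Key ideas.** The MNL payoff is a ratio, so importance weighting does not estimate it without bias. We therefore ask each expert to announce its own payoff and denominator. A correct expert then gains about $\tau(\vartheta_\pi-\bar\vartheta)$ in expectation. The average expert gains about the collected payoff minus $\tau\bar\vartheta$, whatever the other experts announce.

Algorithm 2 never has to cluster the seasons correctly. It needs only one good list entry for each vector, because useless entries affect Algorithm 1 only logarithmically.

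## 4 Analysis

The proofs for this section are in Appendix A.

### 4.1 Competing with a correct expert

**Lemma 1.** *Run Algorithm 1 for at most $T$ rounds, with admissible parameters and deterministic experts. Suppose the rounds split into at most $L$ intervals, on each of which $\omega(t)$ and the forecast of some $\pi^*\in\Pi$ are constant. Suppose this forecast is always correct, and let $C^*_t$ be its assortment. Then*
$$\sum_tR(C_t^*,\omega(t))-\mathbb E\sum_tr(t)=O\Big(\sqrt{(N/K)TD}+L\Big).$$

### 4.2 Comparing two seasons on one assortment

For distributions $p,p'$ on $K+1$ outcomes, define
$$Z(p,p')=\max\Big\{\max_j\frac{(p_j-p_j')^2}{p_j+1/K},\ \ \frac1{\sqrt K}\sum_j\frac{(p_j-p_j')^2}{p_j+1/K}\Big\}.$$

**Lemma 2.** *Take independent series of readings from $p$ and $p'$, with effort $n\ge\Lambda^2K$. Except with probability $O(Ke^{-\Lambda/8})$, the second agrees with the first if $p=p'$, and does not agree if $Z(p,p')>36\Lambda/n$.*

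### 4.3 Comparing two seasons on all assortments

**Lemma 3.** *There is $\epsilon=O(\sqrt{\Lambda^5\chi/\ell}+\Lambda^5N/\ell)$ with the following property. Fix admissible $\omega,\omega'$ and take a fingerprint under each, independently given the design. Except with probability $(NT)^{-5}$, the second matches the first if $\omega=\omega'$, and does not match if $\|\omega-\omega'\|_{(K)}>\epsilon$.*

The two terms in $Z$ produce the two terms in $\chi$.

### 4.4 Putting the pieces together

Theorem 1 follows from Lemma 1 by counting experts. For Theorem 2, Lemma 3 shows that neighbors have nearly the same parameters. The list therefore acquires an $O(\epsilon)$-optimal assortment for each frequent vector, and Lemma 1 lets us compete with these assortments.

## 5 Lower bounds

The proofs for this section are in Appendix B. In all hard instances, the payoffs equal 1 and changes occur only at multiples of $\ell$.

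**Arbitrary algorithms.**

**Theorem 3.** *Let $2\le K\le N/4$, $2\le M\le L$ and $\ell\ge N$. For every algorithm, some seasonal instance has*
$$\mathrm{Reg}=\Omega\Big(\sqrt{T\,(MN+L\min\{M,N/K\})}\Big).$$

Thus Theorem 1 is optimal up to logarithms whenever $M\ge N/K$, which holds under (R). When $K\le\sqrt N$ we have $\chi\le2N/K$, so under (R) Theorem 2 is then optimal as well.

**Polynomial-time algorithms.** In the bipartite planted clique problem, one is given an $L'\times n$ matrix of signs. Under the null hypothesis, the entries are independent and uniform. Under the planted hypothesis, $k$ rows and $m$ columns are chosen uniformly, and the entries in their intersection are set to $+1$. We use the following part of Conjecture 2.3 of Brennan and Bresler (2020).

**Conjecture (bipartite planted clique).** *Suppose $L'$ and $n$ are polynomially related, $k=o(\sqrt{L'})$ and $m=o(\sqrt n)$. Then no randomized polynomial-time test has both error probabilities tending to zero.*

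**Theorem 4.** *Assume the conjecture. Let $K,M,L,\ell$ be efficiently computable functions of $N$ with*
$$\sqrt N\le K\le N/4,\qquad L,\ell\ge N,\qquad T\le N^{O(1)},\qquad \sqrt L\log N\le M\le L/\log N.$$
*For every polynomial-time algorithm and infinitely many $N$, some seasonal instance has*
$$\mathrm{Reg}\ \ge\ \frac{\sqrt{\chi LT}}{\log^4N}.$$

The reduction turns each row of the matrix into $\ell$ customers. An unplanted row gives customers who find all items equally attractive. The planted rows share one vector, under which some assortment sells noticeably better. An algorithm with low regret achieves these higher sales and so exposes the clique.

Since $\chi\ge\sqrt N$, polynomial-time algorithms improve on $\sqrt{NLT}$ by at most a factor $\tilde O(N^{1/4})$. Under (R), this factor is attained at $K=\sqrt N$ and at $K=N/4$. At $K=N^{2/3}$ the best factor is only $\tilde\Theta(N^{1/6})$.

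**Dependence on the variation.** Foussoul et al. also prove a bound with leading term $N^{1/3}(\Delta_\infty^K)^{1/3}T^{2/3}$, where $\Delta^K_\infty=\sum_t\|\omega(t+1)-\omega(t)\|_{(2K)}$.

**Corollary 5.** *Theorem 4 remains true for instances with $\Delta_\infty^K\le\Delta:=L\sqrt{\chi/\ell}$. Its bound then reads $\chi^{1/3}\Delta^{1/3}T^{2/3}/\log^4N$.*

## Conclusion and further directions

Under (R), recurrence lowers the price of a season from $N$ to $N/K$. Under the bipartite planted clique conjecture, efficient algorithms can lower it only to $\chi$.

We have not determined the polynomial-time rate outside (R), in particular when $M\ll\sqrt L$. Our upper bounds assume a no-purchase probability of at least $1/3$ and known $M$ and $L$. Theorem 2 also uses the minimum season length. We do not know whether these assumptions can be removed.

## Appendix A. Analysis: omitted proofs

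### Proof of Lemma 1

The bound is trivial if $\gamma>1/2$, so assume $\gamma\le1/2$. Extend the last interval until the last epoch ends. This changes the regret by $O(1)$.

Fix an epoch starting at round $s$, and condition on the past. Admissibility gives $\mathbb P(\tau>k\mid S)\le(2/3)^k$. Put
$$\beta_s=\sum_{k\ge0}(2/3)^k\,\mathbf 1\{s+k\text{ is outside the interval of }s\}.$$
If the next interval starts $d$ rounds after $s$, then $\beta_s=3(2/3)^d$. Hence $\sum_s\beta_s\le6L$.

*Step 1: moments of the counts.* In each round, buying $j\in S$ is $\omega_j(t)$ times as likely as ending the epoch. Therefore
$$\mathbb E[n_j\mid S]=\mathbf 1\{j\in S\}\sum_{k\ge0}\mathbb P(\tau=k+1\mid S)\,\omega_j(s+k).$$
It follows that, for every assortment $C$,
$$\sum_{j\in C}\big|\mathbb E[n_j]/x_j-\omega_j(s)\big|\le4\beta_s.\tag{3}$$

The epoch contains a purchase of $j\in S$ at round $s+k$ with probability at most $(2/3)^k\omega_j(s+k)$. Its remaining length is then dominated by a geometric variable with success probability $1/3$. Since $\zeta:=2e^{1/4}/3<1$, there is an absolute constant $c_1$ with
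$$\mathbb E[n_j\tau e^{\tau/4}]\le x_j\tilde\omega_j,\qquad \tilde\omega_j:=c_1\sum_{k\ge0}(k+1)\zeta^k\omega_j(s+k).\tag{4}$$
Here $\|\tilde\omega\|_{(K)}=O(1)$, and so $\sum_j\tilde\omega_j=O(N/K)$.

*Step 2: the correct expert.* For any $C$ and $\omega$,
$$\sum_{j\in C}\omega_j(r_j-\bar\vartheta)-\bar\vartheta=(1+\omega[C])\,(R(C,\omega)-\bar\vartheta).$$
Together with (3) and correctness, this gives
$$\mathbb E\,G_{\pi^*}=\mathbb E[\tau](\vartheta_{\pi^*}-\bar\vartheta)+O(\beta_s+1/T).$$
The epoch spends at most $\beta_s$ rounds outside the interval of $s$ in expectation. Hence
$$\mathbb E\,G_{\pi^*}=\mathbb E\sum_{t\in\text{epoch}}R(C^*_t,\omega(t))-\mathbb E[\tau]\,\bar\vartheta+O(\beta_s+1/T).\tag{5}$$

*Step 3: the average expert.* Let $y_j=\sum_{\pi:j\in C_\pi}q'_\pi$, so that $x_j=(1-\gamma)y_j+\gamma K/N$. Let $Y=\sum_jr_jn_j$ be the payoff of the epoch. The first term of $G_\pi$ averages to zero under $q$, so
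$$\sum_\pi q_\pi G_\pi=Y-\tau\bar\vartheta+\sum_j\Big(\frac{y_j}{x_j}-1\Big)n_j(r_j-\bar\vartheta).$$
By (4), the last sum has expected absolute value at most $\gamma\sum_j(y_j+K/N)\tilde\omega_j=O(\gamma)$. Comparing with (5), the expected regret of the epoch against $\pi^*$ is at most
$$\mathbb E\Big[G_{\pi^*}-\sum_\pi q_\pi G_\pi\Big]+O(\beta_s+1/T+\gamma).\tag{6}$$

*Step 4: the second moment.* Put $U_\pi=\sum_{j\in C_\pi}n_j/x_j$. Then $|G_\pi|\le5\tau+3U_\pi\le8\tau N/(\gamma K)$, so $\eta|G_\pi|\le\tau/4$.

Cauchy–Schwarz gives $U_\pi^2\le\tau\sum_{j\in C_\pi}n_j/x_j^2$. Also $\sum_{\pi:j\in C_\pi}q_\pi\le3y_j\le6x_j$. By (4),
$$\mathbb E\sum_\pi q_\pi G_\pi^2e^{\eta|G_\pi|}=O\Big(1+\sum_j\tilde\omega_j\Big)=O(N/K).\tag{7}$$

*Step 5: summation.* Since $e^z\le1+z+z^2e^{|z|}$, the usual potential argument gives, on every sample path,
$$\sum_{\text{epochs}}\Big(G_{\pi^*}-\sum_\pi q_\pi G_\pi\Big)\le\frac D\eta+\eta\sum_{\text{epochs}}\sum_\pi q_\pi G_\pi^2e^{\eta|G_\pi|}.$$
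Whether an epoch starts at $s$ is determined by the past. Summing (6) and (7) over $s\le T$ therefore bounds the regret by $O(D/\eta+\eta TN/K+\gamma T+L)$. Substituting $\gamma$ and $\eta$ proves the lemma. ∎

### Proof of Lemma 2

All counts are independent Poisson variables. Put $a_j=p_j+1/K$ and $a'_j=p'_j+1/K$. By Bernstein's inequality, except with probability $O(Ke^{-\Lambda/3})$,
$$|X^0_j/n-p_j|\le\sqrt{\Lambda a_j/n}\le a_j/10\quad\text{for all }j,$$
and likewise for $\tilde X^0,p',a'$. Condition on readings $X^0,\tilde X^0$ satisfying these bounds. Then $0.9a_j\le w_j\le1.1a_j$.

If $p=p'$, condition (1) holds. Conversely, suppose (1) holds. Then $0.9a'_j\le\tilde X_j^0/n+1/K\le1.3w_j$, so $a_j'\le2a_j$. The triangle inequality now gives
$$|p_j-p_j'|\le6\sqrt{\Lambda a_j/n}\quad\text{for all }j.\tag{8}$$

It remains to analyze (2) when (1) holds. For independent Poisson variables $X,\tilde X$ with means $b,b'$, the variable $(X-\tilde X)^2-X-\tilde X$ has mean $(b-b')^2$ and variance $4(b+b')(b-b')^2+2(b+b')^2$. Since $p_j+p_j'\le4w_j$, each statistic in (2) has mean
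$$d=\sum_j(p_j-p_j')^2/w_j$$
and variance at most $16d/n+64K/n^2$.

If $p=p'$, then $d=0$. If $Z(p,p')>36\Lambda/n$, then by (8) the second term of $Z$ exceeds $36\Lambda/n$, so $d\ge200\sqrt K/n$.

In both cases, Chebyshev's inequality puts each statistic on the wrong side of $20\sqrt K/n$ with probability at most $1/4$. By Hoeffding's inequality, the median is on the wrong side with probability at most $e^{-\Lambda/8}$. ∎

### Proof of Lemma 3

The length of an uncut fingerprint is Poisson with mean at most $\ell/32$. We may thus ignore the cutoff, at a cost of $e^{-\Omega(\ell)}$ in probability. For large $c_0$, the conclusion of Lemma 2 holds on all sets of the design except with probability $(NT)^{-6}$. This settles the case $\omega=\omega'$.

Let $S$ be a uniform $K$-set. Write $p=p^\omega(\cdot,S)$, $p'=p^{\omega'}(\cdot,S)$ and $Z=Z(p,p')$. Suppose $\mathbb P(Z>36\Lambda/n)\ge\Lambda n/u$ at some level $n$. Except with probability $e^{-\Lambda}$, one of the $u/n$ sets of that level then has $Z>36\Lambda/n$, and the fingerprints do not match.

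It therefore suffices to bound $\|\omega-\omega'\|_{(K)}$ under the assumption
$$\mathbb P(Z>36\Lambda/n)<\Lambda n/u\quad\text{at every level }n.$$
Let $n_1<2\Lambda^2K$ be the smallest level, and let $B=\{Z>36\Lambda/n_1\}$. Summing over the dyadic ranges of $Z$ gives
$$\mathbb P(B)=O(\Lambda^3K/u),\qquad \mathbb E[Z\mathbf 1_{B^c}]=O(\Lambda^3/u).\tag{9}$$

Put $d_j=|\omega_j-\omega_j'|$ and $\alpha_j=\omega_j+1/K$. For $j\in S$,
$$\omega'_j-\omega_j=\frac{(p_j'-p_j)-\omega_j(p_0'-p_0)}{p_0'}.$$
We have $p_0'\ge1/3$, $p_j+1/K\le\alpha_j$ and $(p_0-p_0')^2\le2Z$. Hence
$$\frac{d_j^2}{\alpha_j}\le18\,\frac{(p_j-p_j')^2}{p_j+1/K}+36\,\omega_jZ.$$
By admissibility,
$$\max_{j\in S}\frac{d_j^2}{\alpha_j}\le54Z,\qquad \sum_{j\in S}\frac{d_j^2}{\alpha_j}\le90\sqrt K\,Z.\tag{10}$$

Fix an assortment $U$. Then $\sum_{j\in U}\alpha_j\le3$, and
$$\sum_{j\in U}d_j=\frac NK\,\mathbb E\sum_{j\in U\cap S}d_j.$$
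The inner sum is at most 4, so by (9) the event $B$ contributes $O(\Lambda^3N/u)$. By (10), the inner sum is also at most $\sqrt{90Z}\,\min\{F_1,F_2\}$, where
$$F_1=\sum_{j\in U\cap S}\sqrt{\alpha_j},\qquad F_2=\Big(\sqrt K\sum_{j\in U\cap S}\alpha_j\Big)^{1/2}.$$
Two given items both lie in $S$ with probability at most $(K/N)^2$. Thus
$$\Big(\frac NK\Big)^2\mathbb EF_1^2\le3\Big(\frac NK+K\Big),\qquad \Big(\frac NK\Big)^2\mathbb EF_2^2\le\frac{3N}{\sqrt K}.$$
By Cauchy–Schwarz and (9), the event $B^c$ contributes $O(\sqrt{\Lambda^3\chi/u})$. Since $u=\Theta(\ell/\Lambda^2)$, the lemma follows. ∎

### Proof of Theorem 1

Let $\Pi$ contain all sequences of forecasts with at most $L$ constant pieces and at most $M$ distinct values. There are $O((N+1)^KT^2)$ forecasts, so
$$\log|\Pi|=O\big((MK+L)\log(NT)\big).$$
Some expert in $\Pi$ gives a correct forecast of an optimal assortment in every season. Lemma 1 applied to this expert gives the result. ∎

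### Proof of Theorem 2

*Running time.* An optimal assortment for given parameters can be found in polynomial time (Rusmevichientong et al., 2010). Algorithm 1 needs only the marginal of $q$ on the current triple. This marginal is computed by dynamic programming over the current triple and the number of pieces used.

*Quality of the list.* Call a window or block *pure* if the parameters are constant on it. By a union bound, except with probability $O(1/T)$, the conclusion of Lemma 3 holds for all pairs of fingerprints taken in pure windows. Assume this event.

Let $I$ be a pure probe with vector $\omega$. Every later pure probe with vector $\omega$ is a neighbor of $I$.

Now let $J$ be any neighbor of $I$. The block $J$ contains at most one change. Each vector in force during its middle window is therefore in force throughout one of its outer windows. So there are at most two such vectors, and each is within $\epsilon$ of $\omega$ in $\|\cdot\|_{(K)}$.

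Condition on the probe locations, the design and all fingerprints. This determines the neighbors, while the observations in the middle windows remain independent. Let $\bar f$ be the unclipped average used to set $C_I$, and let $\phi(x)=x/(1+x)$. Since $\phi$ is 1-Lipschitz,
$$\|\mathbb E\bar f-\phi(\omega)\|_{(K)}\le2\epsilon.$$
Each $\bar f_j$ averages at least $N^2\ell/16$ bits. By Hoeffding's inequality, $\|\bar f-\mathbb E\bar f\|_{(K)}\le4\sqrt{\Lambda/\ell}$ for all such $I$, except with probability $O(1/T)$. We may take $\epsilon\ge\sqrt{\Lambda/\ell}$.

The inverse of $\phi$ is 4-Lipschitz on $[0,1/2]$, so $\|\hat\omega-\omega\|_{(K)}=O(\epsilon)$. Moreover, for $j\in S$,
$$\Big|\frac{\partial R(S,\omega)}{\partial\omega_j}\Big|=\frac{|r_j-R(S,\omega)|}{1+\omega[S]}\le1.$$
Thus $C_I$, once set, is $O(\epsilon)$-optimal for $\omega$.

*The comparator.* Cut the seasons into at most $L$ pieces with lengths in $[\ell,2\ell)$. Each piece contains a full block. Call a piece with vector $\omega$ *early* if fewer than $N^3+1$ pure probes with vector $\omega$ are complete when it starts. The expected total length of the early pieces is at most $2\ell M(N^3+1)/\rho$.

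Let $\pi^*$ use index $0$ on early pieces. On any other piece, let it use the first pure probe $I$ with that piece's vector. The assortment $C_I$ has already been set by then. In both cases, let $\pi^*$ announce correct values of $W$ and $\vartheta$.

The probes are independent of the play of Algorithm 1. Conditionally on them, the experts are deterministic, and Lemma 1 applies with $D=O(L\log T)$. Hence
$$\mathrm{Reg}=O\Big(\rho T+\frac{\ell MN^3}{\rho}+\epsilon T+\sqrt{(N/K)LT\log T}\Big).$$
The theorem is trivial if $\rho=1$. Otherwise, substitute $\rho$ and $\epsilon$, and use $N/K\le\chi$. ∎

## Appendix B. Lower bounds: omitted proofs

Throughout this appendix, $r_j=1$ for all $j$. The horizon is divided into $L$ *periods* of $\ell$ rounds each.

### Proof of Theorem 3

*The term $\sqrt{MNT}$.* Chen and Wang (2017, Theorem 1) prove the following for $K\le N/4$. Every policy has regret $\Omega(\min\{\sqrt{Nt},t\})$ over $t$ rounds on some stationary instance with unit payoffs and $\omega_j\in\{1/K,(1+\delta)/K\}$, where $\delta\le1/2$. These instances are admissible for $K\ge2$.

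Group the periods into $M$ stretches, each with at least $\max\{\ell,T/(2M)\}$ rounds. As in Foussoul et al., choose a hard instance for each stretch in turn, given the earlier choices. The total regret is $\Omega(\sqrt{MNT})$.

*The second term.* Let $A=\min\{M,\lfloor N/K\rfloor\}\ge2$ and $\delta=\frac12\sqrt{A/\ell}$. Take disjoint $K$-sets $B_1,\dots,B_A$, and put
$$v^a_j=\frac{1+\delta\,\mathbf 1\{j\in B_a\}}K,\qquad v_j^0=\frac1K.$$
Each period uses $v^a$ for an independent uniform $a\in[A]$.

Let $z_a=|S\cap B_a|/K$. Under $v^a$, offering $S$ costs at least $\delta(1-z_a)/9$. With $W=1+|S|/K$,
$$\mathrm{KL}\big(p^{v^0}(\cdot,S)\,\big\|\,p^{v^a}(\cdot,S)\big)=\log\Big(1+\frac{\delta z_a}W\Big)-\frac{z_a}W\log(1+\delta)\le\frac{\delta^2z_a}2.$$

Fix a period and the history before it. Let $\bar z_a$ be the average of $z_a$ over the period, so that $\sum_a\bar z_a\le1$. The chain rule and Pinsker's inequality give
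$$\mathbb E_a\bar z_a\le\mathbb E_0\bar z_a+\frac\delta2\sqrt{\ell\,\mathbb E_0\bar z_a}.$$
Averaged over $a$, the right side is at most $1/A+\frac\delta2\sqrt{\ell/A}\le3/4$. Each period therefore costs at least $\delta\ell/36$, for a total of $\sqrt{ALT}/72$. ∎

### Proof of Theorem 4

Suppose a polynomial-time algorithm $\mathcal A$ has worst-case regret $\mathcal R<\sqrt{\chi LT}/\log^4N$ for all large $N$. We build a test that contradicts the conjecture.

We treat Gaussian sampling and real arithmetic as exact. The test depends on real numbers only through polynomially many comparisons of variables with bounded densities. Polynomially many bits of precision therefore change its error probabilities by $o(1)$.

**Step 1: parameters.** Let $\lambda=\lceil\log N\rceil$ and $\nu=1/\lambda$. Let $n$ be the power of two in $[K,2K)$. Let $g$ be the smallest power of two with $g\ge\max\{1,K^{3/2}/N\}$. Then $g\le\sqrt K$, so $g$ divides $n$. Also $\chi/2\le K/g\le\chi$. Put
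$$m=\Big\lceil\frac{K^2}{Ng\lambda}\Big\rceil,\qquad k=\Big\lceil\frac{L\lambda}{M-2}\Big\rceil,\qquad L'=(M-2)k.$$
We have $m\le\sqrt K/\lambda+1=o(\sqrt n)$ and $k^2/L'=k/(M-2)=o(1)$. The sizes $L'$ and $n$ are polynomially related, so the conjecture applies.

Finally, put
$$Q=\Big\lceil\frac{\ell\lambda^2}K\Big\rceil,\qquad \mu=\frac\nu{\sqrt{gQ}},\qquad \varepsilon=\frac\mu{256\lambda}.$$
Then
$$\frac{\sqrt{\chi/\ell}}{2\lambda^2}\le\mu\le\frac{\sqrt{\chi/\ell}}{\lambda^2}.\tag{11}$$
Since $\chi\ge\sqrt N$, for large $N$ we have
$$\mathcal R=o(\varepsilon T),\qquad \varepsilon^2\ell\ge N^{1/3}.\tag{12}$$

**Step 2: a distribution of vectors.** Split $[n]$ into groups of size $g$. Let $H$ be the block-diagonal $n\times n$ matrix with a $g\times g$ Sylvester–Hadamard block on each group. Then $H/\sqrt g$ is orthogonal, and every column of $H$ has at least $g/2$ entries equal to $+1$.

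Given an $m$-set $A\subseteq[n]$ and a map $h:[N]\to[n]$, define
$$\sigma=H\mathbf 1_A,\qquad v_j=\frac{\Phi(\mu\,\sigma_{h(j)})}K,$$
where $\Phi$ is the standard normal distribution function. Let $\mathcal V$ be the law of $v$ when $A$ and $h$ are independent and uniform. The *baseline* vector has all coordinates equal to $1/(2K)$.

All these vectors are admissible. Under the baseline, every assortment has payoff at most $1/3$.

**Claim.** *With probability $1-o(1)$, a vector $v\sim\mathcal V$ has optimal payoff at least $1/3+\varepsilon$.*

*Proof.* An element of $A$ shares its group with another element with probability at most $(m-1)g/n\le1/\lambda$. By Markov's inequality, with probability $1-o(1)$ at least half the elements are alone in their groups. Then $\sigma_c=1$ for at least $mg/4$ indices $c$.

The expected number of items mapped to these indices is at least $Nmg/(4n)\ge K/(8\lambda)$. Also, $\sigma$ vanishes outside a fraction $mg/n=o(1)$ of the indices. By Chernoff bounds, with probability $1-o(1)$ at least $K/(16\lambda)$ items have $\sigma_{h(j)}=1$, and at least $K$ items have $\sigma_{h(j)}=0$.

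Since $\mu\le1$, we have $\Phi(\mu)\ge1/2+\mu/4$. So some $K$-set $S$ has $v[S]\ge1/2+\mu/(64\lambda)$. The function $x/(1+x)$ has slope at least $1/4$ on $[0,1]$, which proves the claim. ∎

**Step 3: from a row to streams of bits.** Let $\varphi$ be the standard normal density. Replace each entry $x\in\{\pm1\}$ of a row by an independent sample from
$$\varphi(y)+x\,\big(\varphi(y-\nu)-\varphi(y)\big)\,\mathbf 1\{|y-\nu/2|\le1/(2\nu)\}.$$
On the indicated interval, $\varphi(y-\nu)/\varphi(y)\in[e^{-1/2},e^{1/2}]$. The expression therefore lies between $0$ and $2\varphi(y)$. It integrates to 1 by the symmetry $y\mapsto\nu-y$, and it can be sampled by rejection.

A uniform $x$ gives exactly $\mathcal N(0,1)$. The value $x=1$ gives $\mathcal N(\nu,1)$ up to total variation $e^{-\Omega(\lambda^2)}$. These errors sum to $o(1)$ over the whole matrix, so we ignore them from now on.

Multiply the resulting row by $H/\sqrt g$ to obtain $z\in\mathbb R^n$. An unplanted row gives $z\sim\mathcal N(0,I)$. A planted row with column set $A$ gives $z\sim\mathcal N(\nu\sigma/\sqrt g,I)$.

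For each $c\in[n]$, draw fresh standard normals $\xi_1,\dots,\xi_Q$, with average $\bar\xi$. Form the *stream* of bits
$$\mathbf 1\big\{z_c/\sqrt Q+\xi_i-\bar\xi>0\big\},\qquad i=1,\dots,Q.$$
The Gaussian variables inside the indicators have identity covariance. Hence, given the planted sets, all bits are independent. The bits of stream $c$ have mean $1/2$ for an unplanted row and mean $\Phi(\mu\sigma_c)$ for a planted row.

**Step 4: from streams to customers.** Draw one uniform map $h:[N]\to[n]$. It is used for all rows and is never shown to $\mathcal A$. To answer an offered assortment $S$, repeat the following *trial* until it returns an outcome.

1. Draw $i$ uniformly from $[2K]$.
2. If $i>K$, return no purchase.
3. If $i\le|S|$, let $j$ be the $i$-th item of $S$. Read the next unused bit of stream $h(j)$, and return $j$ if the bit is 1.

A trial returns no purchase with probability $1/2$. It returns $j\in S$ with probability $\omega_j/2$, where $\omega$ is the baseline for an unplanted row and is the vector defined by $(A,h)$ for a planted row. So, as long as the streams last, this simulates MNL customers exactly.

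**Step 5: the test.** Draw $v^1,\dots,v^{M-2}$ independently from $\mathcal V$, each with its own set and map. Run $\mathcal A$ for $L$ periods, tossing a fair coin at the start of each.

- On heads, simulate the period directly with a uniformly chosen $v^i$.
- On tails, call it a *matrix period*. If it is the $s$-th period, simulate it from row $s$ as in Steps 3 and 4.

The test *aborts* if a matrix period needs more than $4\ell$ trials or more than $Q$ bits of some stream. It answers "planted" if it aborts, or if some matrix period has at least $\ell(1/3+\varepsilon/2)$ purchases. Otherwise it answers "null". The test runs in polynomial time.

For the analysis, define the *ideal run*, in which every stream is extended by infinitely many independent bits of the same mean and nothing aborts. It coincides with the real run until an abort.

By Azuma's inequality, (12) and a union bound, the following holds in the ideal run with probability $1-o(1)$ under either hypothesis. Here $S_t$ is the assortment offered in round $t$.
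$$\Big|\#\text{purchases}-\sum_{t\in\text{period}}R(S_t,\omega(t))\Big|\le\frac{\varepsilon\ell}4\quad\text{in every period.}\tag{13}$$

**Step 6: the null hypothesis.** Every matrix period uses the baseline. By (13), none reaches the purchase threshold. It remains to show that an abort is unlikely.

In the ideal run, every bit read is a fresh fair coin, whichever stream it comes from. Hence the sequence $(S_t)$ is independent of $h$.

Call $S$ *crowded* if $h$ maps at least $\lambda$ of its items to a single index. A fixed assortment is crowded with probability at most $n\binom K\lambda n^{-\lambda}\le n/\lambda!$. By independence, some $S_t$ is crowded with probability at most $Tn/\lambda!$. This is $o(1)$, because $\lambda!$ is superpolynomial in $N$.

A period needs more than $4\ell$ trials with probability $e^{-\Omega(\ell)}$. Given $h$ and the past, a trial on an uncrowded assortment reads stream $c$ with probability at most $\lambda/(2K)$. Among the first $4\ell$ trials of a period, the number of such reads is therefore dominated by a binomial variable with mean $2\ell\lambda/K\le Q/6$. This number exceeds $Q$ with probability at most $2^{-Q}\le2^{-\lambda^2}$.

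A union bound over periods and streams shows that the test answers "null" with probability $1-o(1)$.

**Step 7: the planted hypothesis.** An abort gives the right answer. It therefore suffices to show that the ideal run reaches the purchase threshold.

For $L$ draws from a two-color urn with $L'$ balls, the laws of the color sequence with and without replacement are within total variation $4L/L'$ (Diaconis and Freedman, 1980, Theorem 4). Here $L/L'\le1/\lambda$. So, at a cost of $o(1)$, we may assume that each of the first $L$ rows is planted independently with probability $k/L'=1/(M-2)$.

Let $v^0$ be the vector defined by the planted columns and $h$. The ideal run is now exactly a run of $\mathcal A$ on the following random instance.

- The vectors $v^0,v^1,\dots,v^{M-2}$ are independent samples from $\mathcal V$.
- Each period independently uses $v^i$ with probability $1/(2(M-2))$ for each $i$, and uses the baseline otherwise.

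Every realization is a seasonal instance. Let $\mathcal G_i\ge0$ be the sum of $\max_SR(S,\omega(t))-R(S_t,\omega(t))$ over the periods with label $i$. The labels $0,\dots,M-2$ are exchangeable, so
$$\mathbb E\,\mathcal G_0\le\frac{\mathcal R}{M-1}.$$
By (12) and Markov's inequality, $\mathcal G_0\le\varepsilon T/(16M)$ with probability $1-o(1)$.

Since $L/M\to\infty$, with probability $1-o(1)$ at least $L/(4M)$ periods have label 0. One of them then contributes at most $\varepsilon\ell/4$ to $\mathcal G_0$. By the Claim and (13), that period has at least
$$\ell\Big(\frac13+\varepsilon\Big)-\frac{\varepsilon\ell}4-\frac{\varepsilon\ell}4=\ell\Big(\frac13+\frac\varepsilon2\Big)$$
purchases. It is a matrix period, so the test answers "planted" with probability $1-o(1)$.

Both error probabilities tend to zero, which contradicts the conjecture. ∎

### Proof of Corollary 5

Consider the random instance of Step 7. For each of its vectors, a given group contains at least $\lambda$ elements of $A$ with probability at most $\binom m\lambda(g/n)^\lambda\le1/\lambda!$. Except with probability $Mn/\lambda!=o(1/T)$, every vector therefore has $\|\sigma\|_\infty\le\lambda$, and so
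$$\Big|v_j-\frac1{2K}\Big|\le\frac{\mu\lambda}{2K}\quad\text{for all }j.$$
On this event, (11) gives $\Delta_\infty^K\le2\mu\lambda L\le\Delta$.

The remaining instances add $o(1)$ to the expected regret. The proof of Theorem 4 therefore needs the regret guarantee only on instances with $\Delta_\infty^K\le\Delta$. Finally, $\chi^{1/3}\Delta^{1/3}T^{2/3}=\sqrt{\chi LT}$. ∎
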